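\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\alphav}{\boldsymbol{\alpha}}
\newcommand{\betav}{\boldsymbol{\beta}}
\newcommand{\epsv}{\boldsymbol{\epsilon}}
\newcommand{\piv}{\boldsymbol{\pi}}
\newcommand{\phiv}{\boldsymbol{\phi}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\se}{\sigma_{\epsilon}}

\title{Convergence of Probabilistic Best Subset Selection\\ via the Population Objective}
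\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic best subset selection runs gradient descent on the logits of Bernoulli inclusion variables. Yin, Ho, Yan, Qian and Zhou showed that, under a Gaussian design, the expected updates approach the true support at the tight rate $1/t$. This paper gives a short, self-contained proof of their theorem. We average the objective over the data before comparing subsets. The sign of the gradient then follows from linearity of expectation, and all four rate inequalities follow from one identity for the sigmoid. The proof needs no concentration inequality and no burn-in analysis, and the inequalities hold from the first iteration for every step size. We also show that, for the parameter choice made in the original proof, the admissible interval of penalties is empty. Our theorem holds for every value of that parameter, and we determine the penalty threshold above which recovery is impossible.
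\end{abstract}

\section{Introduction}

Sparse regression seeks a small set of covariates that explains a response. For a design $\X\in\bR^{n\times p}$ and a response $\y\in\bR^n$, best subset selection charges a price $\lambda$ for each covariate used:
\begin{equation}\label{eq:bss}
\min_{\betav\in\bR^p}\Big\{\frac1n\|\y-\X\betav\|_2^2+\lambda\|\betav\|_0\Big\}.
\end{equation}
\citet{yin2020} replace the search over subsets by gradient descent over a product distribution on subsets. Their main convergence result, Theorem~2 of that paper, bounds from both sides the progress that each inclusion probability makes in one expected gradient step.

The original proof has four stages. The mean of the gradient estimator is computed by telescoping along a path of single-coordinate flips. The expected difference between two nested least squares fits is computed in three cases, the first of which is split into three terms. Hoeffding's inequality then controls the event that the sampled subset is too large. Finally, two hitting-time estimates bring the logits to the half-lines where the sigmoid is concave or convex, and four separate inequalities give the rate.

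This paper removes most of these steps by means of three observations. First, the expected loss of a \emph{single} subset is the trace of a projection times a variance, whatever the size of the subset. Nested fits therefore never have to be compared on the same data. Second, the benefit of an active covariate carries the factor $\max\{1-m/n,0\}$, where $m$ counts the other selected covariates. This factor is at least $1-m/n$, so the mean of $m$ suffices and no tail bound is needed. Third, the reciprocal of the error in an inclusion probability obeys an exact recursion on the whole real line. It handles active and inactive coordinates, and upper and lower bounds, at once.

\paragraph{Related work.}
The closest work is \citet{yin2020}, and we know of no other proof of their theorem. Their Lemma~2 contains a conditional form of our gradient formula. The idea of using the monotonicity of the inactive coordinates to propagate the initial condition is in their Remark~1. Their U2G estimator refines the antithetic estimator of \citet{arm2019} and was found independently by \citet{dong2020}. Short proofs of its unbiasedness are known; see \citet[Section~3.2]{yin2020}, \citet{dong2020}, and the coupling interpretation of \citet{kunes2022}. We include one for completeness.

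Treating omitted Gaussian covariates as extra noise is classical \citep{breiman1983}; see also \citet{hastie2022}. Tight $1/t$ rates for softmax policy gradient were proved by \citet{mei2020}. \citet{liu2024} extend them to every constant step size by working directly with the update and summing increments of a reciprocal error. Our scalar lemma is in that spirit. None of these results is assumed below.

\paragraph{Organization.}
Section~\ref{sec:method} recalls the method. Section~\ref{sec:conv} states the convergence theorem and compares its hypotheses with the original ones, and Section~\ref{sec:disc} concludes. The whole proof of the theorem is in Appendices~\ref{app:aux} and \ref{app:unbiased}--\ref{app:main}.

\paragraph{Notation.}
Write $a_+=\max\{a,0\}$ and $\sigma(\phi)=1/(1+e^{-\phi})$. For $\z\in\{0,1\}^p$, let $|\z|=\sum_i z_i$, and let $\z^{j,b}$ be $\z$ with its $j$th entry set to $b$. The columns of $\X$ are $X_1,\dots,X_p$, and $\X_{\z}$ consists of those with $z_j=1$.

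\section{The Reformulation and Its Unbiased Gradient}\label{sec:method}

The cost of a subset is
\[
f(\z)=\min_{\alphav}\frac1n\|\y-\X_{\z}\alphav\|_2^2+\lambda|\z|,
\]
and problem \eqref{eq:bss} amounts to minimizing $f$. Let $\E_{\piv}$ denote expectation over independent $z_j\sim\mathrm{Bern}(\pi_j)$. An average of $f$ is at least its minimum, and every point mass is a product distribution, so one may equally minimize $\E_{\piv}f(\z)$ over $\piv\in[0,1]^p$.

The method sets $\pi_j=\sigma(\phi_j)$ and descends in $\phiv$. With $\uv$ uniform on $(0,1)^p$ and independent of the data, the U2G estimator $\boldsymbol g(\uv;\piv)$ has coordinates
\begin{equation}\label{eq:u2g}
g_j=\frac{\sigma(|\phi_j|)}2\,[f(\z)-f(\tilde\z)]\,(z_j-\tilde z_j),
\qquad z_i=\one_{[u_i<\pi_i]},\quad \tilde z_i=\one_{[u_i>1-\pi_i]}.
\end{equation}

\begin{lemma}\label{lem:unbiased}
For any $f:\{0,1\}^p\to\bR$, we have
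$\E_{\uv}[g_j]=\pi_j(1-\pi_j)\,\E_{\piv}[f(\z^{j,1})-f(\z^{j,0})]$.
\end{lemma}

\section{Convergence in Expectation}\label{sec:conv}

We work in the model of \citet[Section~4]{yin2020}. The entries of $\X$ are independent standard normals, and $\y=\X\betav^*+\epsv$ with $\epsv\sim\mathcal N(0,\se^2\I)$ independent of $\X$. The active set $\cA=\{j:\beta_j^*\ne0\}$ has indicator $\z^*$ and size $S$, where $1\le S<n$. For a step size $\rho>0$, the expected updates are
\begin{equation}\label{eq:update}
\phiv^{(t+1)}=\phiv^{(t)}-\rho\,\E_{\X,\y,\uv}\big[\boldsymbol g(\uv;\piv^{(t)})\big],
\qquad \piv^{(t)}=\sigma(\phiv^{(t)}).
\end{equation}
We use the constants
\[
\bmin=\min_{j\in\cA}|\beta_j^*|,\qquad
\lambda_-=\frac{\se^2+\|\betav^*\|_2^2}{n},\qquad
L=\max\{\lambda,\|\betav^*\|_\infty^2\},\qquad
\kappa=e^{\rho L/4}.
\]
The variance left unexplained by a subset is $R(\z)=\se^2+\sum_{i:z_i=0}(\beta_i^*)^2$. It determines the population objective, and hence the expected gradient.

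\begin{lemma}\label{lem:pop}
For every $\z\in\{0,1\}^p$,
\begin{equation}\label{eq:F}
\E_{\X,\y}[f(\z)]=\lambda|\z|+\Big(1-\frac{|\z|}n\Big)_+R(\z).
\end{equation}
Hence $\E_{\X,\y,\uv}[g_j]=\pi_j(1-\pi_j)G_j(\piv)$, where, with $m_j=\sum_{i\ne j}z_i$,
\begin{equation}\label{eq:G}
G_j(\piv)=\lambda-\E_{\piv}\Big[(\beta_j^*)^2\Big(1-\frac{m_j}n\Big)_+
+\one_{[m_j<n]}\frac{R(\z^{j,1})}n\Big].
\end{equation}
In particular,
\begin{equation}\label{eq:bounds}
\lambda-\lambda_--(\beta_j^*)^2\;\le\;G_j(\piv)\;\le\;
\lambda-(\beta_j^*)^2\Big(1-\frac1n\sum_{i\ne j}\pi_i\Big).
\end{equation}
\end{lemma}

When $\lambda>\lambda_-$, the left inequality pushes every inactive probability down, regardless of the other coordinates. This keeps the sum on the right small, which pushes every active probability up.

\begin{theorem}\label{thm:main}
Let $\rho>0$, $\eta\in(0,1)$ and $\varpi=(1-\eta)n$. Suppose that
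\begin{equation}\label{eq:hyp}
\lambda_-<\lambda<\eta\bmin^2,
\qquad
\sum_{j\notin\cA}\pi_j^{(0)}\le\varpi-S.
\end{equation}
Then the iterates \eqref{eq:update} satisfy the following for every $t\ge0$.
\begin{itemize}
\item[(a)] If $j\in\cA$, then
\[
1-c_1(\pi_j^{(t)})^2(1-\pi_j^{(t)})
\;\le\;\frac{1-\pi_j^{(t+1)}}{1-\pi_j^{(t)}}\;\le\;
1-C_1(\pi_j^{(t)})^2(1-\pi_j^{(t)}).
\]
\item[(b)] If $j\notin\cA$, then
\[
1-c_2(1-\pi_j^{(t)})^2\pi_j^{(t)}
\;\le\;\frac{\pi_j^{(t+1)}}{\pi_j^{(t)}}\;\le\;
1-C_2(1-\pi_j^{(t)})^2\pi_j^{(t)}.
\]
\end{itemize}
The constants are positive and are given by
\[
c_1=c_2=\kappa\rho L,\qquad
C_1=\frac\rho\kappa\Big[\Big(\eta+\frac1n\Big)\bmin^2-\lambda\Big],\qquad
C_2=\frac\rho\kappa(\lambda-\lambda_-).
\]
\end{theorem}

\begin{remark}
Theorem~2 of \citet{yin2020} assumes
\begin{equation}\label{eq:orig}
\lambda\in\cI=\Big(\lambda_-,\ \frac{n-1}n\Big(\eta-\frac1n\Big)\bmin^2\Big),
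\qquad \sum_{j=1}^p\pi_j^{(0)}\le\varpi-S,
\end{equation}
where $\varpi=(1-\eta)n$ for the $\eta$ used in their proof; see Section~\ref{sec:range}. It asserts (a) and (b) after waiting times $t_j^1$ and $t_j^2$. Since \eqref{eq:orig} implies \eqref{eq:hyp}, Theorem~\ref{thm:main} contains that result, with $t_j^1=t_j^2=0$.

As in the original proof, $\lambda$ is a fixed parameter on which constants may depend. Only $C_2$ needs this dependence, and there it is unavoidable (Appendix~\ref{app:add}). Indeed, \eqref{eq:hyp} gives $L=\|\betav^*\|_\infty^2$, and $C_1$ may be lowered to $\rho\bmin^2/(n\kappa)$.
\end{remark}

\begin{remark}
The proof also gives the rate explicitly. Let $x_j^{(t)}=|\pi_j^{(t)}-z_j^*|$, and let $C=C_1$ for $j\in\cA$ and $C=C_2$ otherwise. Then
\begin{equation}\label{eq:rate}
C\,(1-x_j^{(0)})^2\,t\;\le\;\frac1{x_j^{(t)}}-\frac1{x_j^{(0)}}\;\le\;\kappa\rho L\,t .
\end{equation}
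So accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ iterations for every fixed step size.
\end{remark}

\subsection{The range of the penalty}\label{sec:range}

The original statement does not fix the number $\eta$ that appears in $\cI$. It takes $\varpi=(1-\eta_0)n$, and its proof sets $\eta=\eta_0$, where
\[
\eta_0=\min\Big\{\sqrt{\frac{p\log n}{2(n-1)^2}},\ \frac{n\lambda_-}{(n-1)\bmin^2}\Big\}.
\]
For this value, the right endpoint of $\cI$ is less than $\frac{n-1}n\eta_0\bmin^2\le\lambda_-$, so $\cI$ is empty. We do not rely on this vacuity. Theorem~\ref{thm:main} keeps the relation $\varpi=(1-\eta)n$ and allows every $\eta$, including all values admitted by Proposition~3 of \citet{yin2020}, where $\cI$ originates. For example, with $n=100$, $S=10$, unit coefficients, unit noise and $\eta=1/2$, it covers $0.11<\lambda<0.5$ and any initialization with at most $40$ expected false inclusions.

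One could instead keep $\varpi=(1-\eta_0)n$ and let the $\eta$ in $\cI$ vary separately. The next proposition settles that reading, because it assumes nothing about the initialization. Define
\[
\lambda_+=\frac{\se^2+(n-S+1)\bmin^2}{n}.
\]

\begin{proposition}\label{prop:global}
Let $\lambda>\lambda_-$ and $\rho>0$, and let $\phiv^{(0)}\in\bR^p$ be arbitrary.
\begin{itemize}
\item[(i)] If $\lambda<\lambda_+$, then (b) holds for all $t\ge0$, and (a) holds for all $t\ge T$ with $C_1=\rho(\lambda_+-\lambda)/(2\kappa)$. The finite time $T$ depends only on the model, $\lambda$, $\rho$ and the initial inactive logits.
\item[(ii)] If $\lambda>\lambda_+$, then $\piv^{(t)}$ does not converge to $\z^*$.
\end{itemize}
\end{proposition}

If (a) and (b) hold for all large $t$, then each error eventually decreases to a limit $x<1$ with $x^2(1-x)^2=0$, so $\piv^{(t)}\to\z^*$. Thus, whatever $\eta$ is, (a) and (b) hold eventually for every $\lambda$ in the open interval $\cI$ if and only if $\cI\subseteq(\lambda_-,\lambda_+)$. Appendix~\ref{app:add} shows that this inclusion can fail when $\eta$ and $\varpi$ are unrelated.

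\section{Discussion}\label{sec:disc}

The convergence theorem rests on the closed form \eqref{eq:F} and a scalar identity. Gaussianity plays a small part: the proof works unchanged when the entries of $\X$ are independent, centered, of unit variance, and have densities. Like the original theorem, our results concern gradients averaged over both the data and the sampling noise. They give no recovery guarantee for one fixed data set, where fluctuations of $f$ around \eqref{eq:F} would have to be controlled. That problem and the case of correlated covariates are natural next steps.

\begin{thebibliography}{9}

\bibitem[Breiman and Freedman(1983)]{breiman1983}
L.~Breiman and D.~Freedman.
How many variables should be entered in a regression equation?
\emph{Journal of the American Statistical Association}, 78(381):131--136, 1983.

\bibitem[Dong et~al.(2020)]{dong2020}
Z.~Dong, A.~Mnih, and G.~Tucker.
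DisARM: An antithetic gradient estimator for binary latent variables.
In \emph{NeurIPS}, 2020. arXiv:2006.10680.

\bibitem[Hastie et~al.(2022)]{hastie2022}
T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani.
Surprises in high-dimensional ridgeless least squares interpolation.
\emph{Annals of Statistics}, 50(2), 2022. arXiv:1903.08560.

\bibitem[Kunes et~al.(2022)]{kunes2022}
R.~Z. Kunes, M.~Yin, M.~Land, D.~Haviv, D.~Pe'er, and S.~Tavar\'e.
Gradient estimation for binary latent variables via gradient variance clipping.
arXiv:2208.06124, 2022.

\bibitem[Liu et~al.(2024)]{liu2024}
J.~Liu, W.~Li, and K.~Wei.
Elementary analysis of policy gradient methods.
arXiv:2404.03372, 2024.

\bibitem[Mei et~al.(2020)]{mei2020}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans.
On the global convergence rates of softmax policy gradient methods.
In \emph{ICML}, 2020. arXiv:2005.06392.

\bibitem[Yin and Zhou(2019)]{arm2019}
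M.~Yin and M.~Zhou.
ARM: Augment-REINFORCE-merge gradient for stochastic binary networks.
In \emph{ICLR}, 2019.

\bibitem[Yin et~al.(2020)]{yin2020}
M.~Yin, N.~Ho, B.~Yan, X.~Qian, and M.~Zhou.
Probabilistic best subset selection via gradient-based optimization.
arXiv:2006.06448, 2020. Numbering follows the version dated June 2022.

\end{thebibliography}

\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Auxiliary Lemma}\label{app:aux}

\begin{lemma}\label{lem:step}
Let $\psi\in\bR$ and $0<\delta\le\gamma\le L$. Put $x=\sigma(\psi)$ and $x'=\sigma\big(\psi-\rho\gamma x(1-x)\big)$. Then
\[
1-\kappa\rho L\,x(1-x)^2\;\le\;\frac{x'}x\;\le\;1-\frac{\rho\delta}\kappa\,x(1-x)^2 .
\]
\end{lemma}

\begin{proof}
Let $h=\rho\gamma x(1-x)$, so that $1\le e^h\le\kappa$. From $1/x=1+e^{-\psi}$ and $1/x'=1+e^he^{-\psi}$ we obtain $x/\kappa\le x'\le x$ and the identity
\[
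\frac1{x'}-\frac1x=\frac{1-x}x\,(e^h-1).
\]
Since $h\le e^h-1\le he^h\le\kappa h$, it follows that
\begin{equation}\label{eq:recip}
\rho\delta(1-x)^2\le\frac1{x'}-\frac1x\le\kappa\rho L(1-x)^2 .
\end{equation}
Multiplying by $x'\in[x/\kappa,x]$ gives the claim.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:unbiased}}\label{app:unbiased}

\begin{proof}
The reflection $\uv\mapsto\one-\uv$ preserves the law of $\uv$ and swaps $\z$ with $\tilde\z$. So \eqref{eq:u2g} gives
\[
\E_{\uv}[g_j]=\sigma(|\phi_j|)\,\E_{\uv}[f(\z)(z_j-\tilde z_j)].
\]
The pair $(z_j,\tilde z_j)$ is independent of $(z_i)_{i\ne j}$, and takes each of the values $(1,0)$ and $(0,1)$ with probability $\min\{\pi_j,1-\pi_j\}$. This probability times $\sigma(|\phi_j|)=\max\{\pi_j,1-\pi_j\}$ equals $\pi_j(1-\pi_j)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pop}}

\begin{proof}
Fix $\z$, and let $Q$ be the orthogonal projection onto the orthogonal complement of the column space of $\X_{\z}$. A matrix with a density has full rank almost surely, so $\operatorname{tr}Q=(n-|\z|)_+$. The least squares residual is $Q\y=Q\w$, where
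\[
\w=\epsv+\sum_{i:z_i=0}\beta_i^*X_i .
\]
This vector is independent of $Q$ and satisfies $\E[\w\w^\top]=R(\z)\I$. Hence $\E\|Q\y\|_2^2=(n-|\z|)_+R(\z)$, which proves \eqref{eq:F}.

Now average Lemma~\ref{lem:unbiased} over the data and insert \eqref{eq:F}. This yields \eqref{eq:G}, because
\[
R(\z^{j,0})=R(\z^{j,1})+(\beta_j^*)^2,\qquad
(n-m_j)_+-(n-m_j-1)_+=\one_{[m_j<n]}.
\]
Inside the expectation in \eqref{eq:G}, the first term lies between $(\beta_j^*)^2(1-m_j/n)$ and $(\beta_j^*)^2$, and the second lies in $[0,\lambda_-]$. Since $\E_{\piv}[m_j]=\sum_{i\ne j}\pi_i$, we get \eqref{eq:bounds}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By Lemma~\ref{lem:pop}, each step replaces $\phi_j$ by $\phi_j-\rho\,G_j(\piv)\,\pi_j(1-\pi_j)$.

(b) Let $j\notin\cA$. Then \eqref{eq:bounds} reads $\lambda-\lambda_-\le G_j\le\lambda$. Apply Lemma~\ref{lem:step} with $\psi=\phi_j^{(t)}$, $\gamma=G_j(\piv^{(t)})$ and $\delta=\lambda-\lambda_-$.

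(a) Let $j\in\cA$. By (b) the inactive probabilities decrease, so for every $t$,
\[
\sum_{i\ne j}\pi_i^{(t)}\le S-1+\sum_{i\notin\cA}\pi_i^{(0)}\le(1-\eta)n-1 .
\]
Therefore \eqref{eq:bounds} gives
\[
0<\delta:=\Big(\eta+\frac1n\Big)\bmin^2-\lambda\;\le\;-G_j(\piv^{(t)})\;\le\;(\beta_j^*)^2\le L .
\]
Apply Lemma~\ref{lem:step} with $\psi=-\phi_j^{(t)}$ and $\gamma=-G_j(\piv^{(t)})$, for which $x=1-\pi_j^{(t)}$ and $x'=1-\pi_j^{(t+1)}$.
\end{proof}

Summing \eqref{eq:recip} over the iterations, and using $x_j^{(t)}\le x_j^{(0)}$ and $\kappa\ge1$, gives \eqref{eq:rate}.

\subsection{Proof of Proposition~\ref{prop:global}}

\begin{proof}
(i) For inactive coordinates, the proofs of (b) and \eqref{eq:rate} used only $\lambda>\lambda_-$. So (b) holds, and $D_t=\sum_{i\notin\cA}\pi_i^{(t)}$ tends to zero at a rate that does not depend on the active logits. Let $j\in\cA$. Under $\piv^{(t)}$, no inactive covariate is selected with probability at least $1-D_t$. On that event $m_j\le S-1<n$, so the nonnegative quantity inside the expectation in \eqref{eq:G} is at least $\lambda_+$. Thus
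\[
(1-D_t)\lambda_+-\lambda\;\le\;-G_j(\piv^{(t)})\;\le\;L .
\]
From some time $T$ on, the left side is at least $\delta=(\lambda_+-\lambda)/2$, and Lemma~\ref{lem:step} gives (a) as before.

(ii) Choose $j$ with $|\beta_j^*|=\bmin$. By \eqref{eq:G}, $G_j$ is a polynomial in $\piv$ with $G_j(\z^*)=\lambda-\lambda_+>0$. If $\piv^{(t)}\to\z^*$, then $\pi_j^{(t)}<1$ is eventually decreasing. This contradicts $\pi_j^{(t)}\to1$.
\end{proof}

\section{Additional Results}\label{app:add}

The examples below explain the form of our statements and are not used in the proofs. In the last two, note that $|G_j|\le L$ when $\lambda>\lambda_-$, so a logit moves by at most $\rho L/4$ per step. Sending initial logits to $\pm\infty$ therefore sends their probabilities to $1$ or $0$ at any fixed time.

\paragraph{The parameters $\eta$ and $\varpi$ cannot be chosen independently.}
Take $n=100$, $p=200$, $S=10$, $\se=1$, and $\beta_j^*=1$ on $\cA$. Then $\lambda_-=0.11$, $\lambda_+=0.92$ and $\eta_0=1/9$. Let $\varpi=(1-\eta_0)n=800/9$ and $\eta=0.99$, so that $\cI=(0.11,\,0.9702)$. The choices $\lambda=0.95$ and $\pi_j^{(0)}=10^{-3}$ satisfy \eqref{eq:orig}, and they satisfy the hypotheses of Proposition~3 of \citet{yin2020} at the initial point. Yet convergence to $\z^*$ fails by Proposition~\ref{prop:global}(ii).

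\paragraph{The time $T$ in Proposition~\ref{prop:global} must depend on other coordinates.}
In the same example take $\lambda=0.5$, and fix $j\in\cA$ and $\phi_j^{(0)}$. Send $70$ inactive initial logits to $+\infty$, and all the others except $\phi_j^{(0)}$ to $-\infty$. This is compatible with $\sum_i\pi_i^{(0)}\le800/9-10$. At any fixed $t$, \eqref{eq:G} gives $G_j(\piv^{(t)})\to0.5-0.3-0.1>0$. So $\pi_j$ can move the wrong way for arbitrarily long.

\paragraph{The constant $C_2$ must depend on $\lambda$.}
Fix $j\notin\cA$ and $\phi_j^{(0)}$, and send all other initial logits to $-\infty$. At any fixed $t$, \eqref{eq:G} gives $G_j(\piv^{(t)})\to\lambda-\lambda_-$. The lower bound of Lemma~\ref{lem:step} remains valid with $\kappa\rho\gamma$ in place of $\kappa\rho L$, by the same proof. Hence, if (b) holds after a time that does not depend on the other initial logits, then $C_2\le\kappa\rho(\lambda-\lambda_-)$.

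\end{document}
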